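\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\DeclareMathOperator{\dist}{dist}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Almost every finite network of Marine Reserves\\ is optimal for some mixed stock}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In De Leenheer's model of a fish population on a homogeneous coast with lethal ends, the policy that maximizes a weighted sum of yield and density has at most one Marine Reserve, placed in the middle. This paper asks how much of that conclusion survives when one fleet harvests several non-interacting classes of fish, each obeying the same model. Suppose first that the classes differ only in diffusion constant and recruitment rate, and that the weight on density exceeds the natural death rate. For any coast length and maximal harvesting rate, two classes can then require arbitrarily many reserves: with $D_1$ and the recruitment rates suitably fixed, every optimal policy has on the order of $(D_1/D_2)^{1/6}$ reserves as $D_2\to0$. With more classes, every symmetric finite network that avoids the ends of the coast is the unique optimum for some stock, provided the maximal harvesting rate is small enough. If death rates and weights may differ as well, then every finite network in an explicit open set of full measure is, together with its mirror image, the only optimum for some stock. The proofs combine an exact form of the maximum principle with energy estimates and approximation by convex cones.
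\end{abstract}

\section{Introduction}
A Marine Reserve is an area closed to fishing, and a basic question of design is whether to close one large area or several small ones. De Leenheer \cite{DL} answered it for a homogeneous stretch of coast with lethal ends. His fish diffuse, are recruited at a constant rate, and die at per capita rate $\mu$. The manager maximizes the average yield plus $Q$ times the average density. The optimal policy is unique. It has no reserve if $Q\le\mu$ or if the coast is short, and otherwise it has exactly one, in the middle. The intricate networks that Neubert \cite{neubert} found numerically for logistic growth do not appear.

A closure, however, affects all the fish in an area. There are several reasons to let one policy act on more than one copy of the model:
\begin{itemize}
\item Individuals of one species differ in mobility. Movement data have been fitted by a mixture of a fast and a slow diffusing class \cite{skalski}.
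\item The same gear catches several species, which differ in mobility, mortality and conservation value \cite{kellner,hastings}.
\item The parameters may be uncertain, and the manager may maximize the expected benefit over finitely many scenarios.
\end{itemize}
In each case the objective is a sum of De Leenheer's functionals. Every term is maximized by a central reserve or by none, so one might expect the sum to be maximized by a central reserve of intermediate size.

It is shown here that this expectation fails, in the number of reserves and in their location. The absence of reserves does persist if $Q\le\mu$ for every class. But for any common $Q>\mu$, any coast length and any maximal harvesting rate, two suitable mobility classes require a number of reserves of exact order $(D_1/D_2)^{1/6}$ as the smaller diffusion constant $D_2$ tends to zero (Theorem \ref{two}). If instead the stock is fixed and fishing is made weak, then under a nondegeneracy condition $n$ classes require at most $2n-1$ reserves, and this is sharp (Theorem \ref{count}). For $Q>\mu$ and weak enough fishing, variation in mobility alone produces any prescribed symmetric finite network that avoids the ends of the coast (Theorem \ref{symmetric}). Finally, when all parameters may vary between classes, almost every finite network is exactly optimal for some stock (Theorem \ref{generic}). This includes a single reserve far from the middle. None of the examples uses density dependence, interaction between classes, or heterogeneous habitat.

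Optimal spatial harvesting of a single diffusing population has been studied further in \cite{ding,alqawasmeh,MR-fishing,aye}, among others. The multispecies studies \cite{kellner,hastings} concern the effects and benefits of reserves rather than optimization over all spatial policies. The closest fragmentation results are those of Mazari and Ruiz-Balet \cite{MR-frag} and Mazari, Nadin and Privat \cite{MNP}. They show that resource distributions maximizing a logistic population oscillate more and more as diffusion vanishes. The situation here differs in that each class on its own has at most one reserve, whatever its diffusion constant. We know of no earlier result that realizes a prescribed network as the optimum on a homogeneous coast.

Three ideas are borrowed. The balance between an interface energy and a negative Sobolev norm, which gives the exponent in Theorem \ref{two}, is the one in M\"uller's model of microstructure \cite{muller}. Appendix B uses a calibration of a nonlocal perimeter, as in \cite{cabre,pagliari}. Quadratic growth in $L^1$ near a bang-bang control with simple switches is a standard device, see \cite{felgenhauer}. What is needed from these ideas is proved below.

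\section{Model and problem formulation}
A \emph{stock} consists of finitely many classes $i=1,\dots,n$, whose steady state densities satisfy
$$
D_iU_i''+R_i-\mu_iU_i-H(X)U_i=0\quad\text{on }(-L/2,L/2),\qquad U_i(\pm L/2)=0 .
$$
The diffusion constants $D_i$, recruitment rates $R_i$ and death rates $\mu_i$ are positive. The harvesting rate $H$ is common to all classes and takes values in $[0,\bar H]$. Given weights $Q_i\ge0$, the functional to be maximized is
$$
J=\sum_{i=1}^n\big(\langle HU_i\rangle+Q_i\langle U_i\rangle\big),
$$
where $\langle\cdot\rangle$ is the average over the coast. For $n=1$ this is the problem of \cite{DL}. If the $Q_i$ are equal, $J$ is the functional of \cite{DL} applied to the total density.

Introduce the scaled quantities
\begin{equation}\label{scale}
x=\frac{2X}{L},\quad h=\frac{H}{\bar H},\quad u_i=\frac{\mu_iU_i}{R_i},\quad
k_i=\frac L2\sqrt{\frac{\mu_i}{D_i}},\quad c_i=\frac{\bar H}{\mu_i},\quad q_i=\frac{Q_i}{\mu_i},\quad \theta_i=\frac{R_i}{2}.
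\end{equation}
A \emph{control} is a measurable function $h:[-1,1]\to[0,1]$, and controls that agree a.e.\ are identified. A class with parameters $(k,c,q)$ has density $u_h$ and functional $j_{k,c,q}$ given by
\begin{equation}\label{state}
A_hu_h:=-k^{-2}u_h''+(1+ch)u_h=1,\quad u_h(\pm1)=0,\qquad j_{k,c,q}(h)=\int(ch+q)u_h .
\end{equation}
Integrals and norms are over $[-1,1]$ unless indicated otherwise. The functional of the stock becomes
$$
J(h)=\sum_i\theta_i\,j_{k_i,c_i,q_i}(h).
$$
For any given $L$ and $\bar H$, all values $k_i,c_i,\theta_i>0$ and $q_i\ge0$ can occur. Note that $J$ is invariant under the reflection $h(x)\mapsto h(-x)$.

A \emph{network} $K$ with $N\ge1$ reserves is a union of $N$ disjoint closed intervals of positive length in $(-1,1)$. Its control $h_K$ equals $0$ on $K$ and $1$ elsewhere. The network is \emph{symmetric} if $K=-K$. It is \emph{generic} if its endpoints $z_1<\dots<z_{2N}$ are such that
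\begin{equation}\label{gen}
\text{the numbers }\ |z_i+z_j|\ \ (i\le j)\ \text{ and }\ z_j-z_i\ \ (i<j)\ \text{ are positive and pairwise distinct.}
\end{equation}
For each $N$, this condition removes finitely many hyperplanes from the space of endpoints.

\section{Existence of optimal controls}
\begin{theorem}\label{existence}
Every stock has an optimal control.
\end{theorem}
\begin{proof}
A maximizing sequence has a subsequence that converges weak* in $L^\infty$ to a control $h$. For each class, the corresponding densities lie in $[0,1]$, so their second derivatives are bounded by (\ref{state}). Along a further subsequence they converge in $C^1$. One can then pass to the limit in the equation and in the functional, so $h$ is optimal.
\end{proof}

\section{The maximum principle and first properties of optimal controls}
Fix one class and write $j=j_{k,c,q}$. Let $b_h$ solve $A_hb_h=0$ with $b_h(\pm1)=1$, and put
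$$
w_h=b_h-(q-1)u_h,\qquad \sigma_h=u_hw_h .
$$
Thus $A_hw_h=1-q$ and $w_h(\pm1)=1$. Up to scaling, $1-w_h$ is the adjoint variable $\lambda_2$ of \cite{DL}. In the absence of fishing,
$$
u_0=\phi_k:=1-\frac{\cosh kx}{\cosh k},\qquad w_0=1-q\phi_k,\qquad \sigma_0=s_{k,q}:=\phi_k-q\phi_k^2 .
$$
The Green function of $A_0$ is the symmetric kernel
$$
G_k(x,y)=\frac{k\sinh k(1+x)\,\sinh k(1-y)}{\sinh 2k}\qquad(x\le y).
$$

\begin{lemma}\label{basic}
For all controls $g$ and $h$, one has $u_h>0$ in $(-1,1)$ and
\begin{gather}
0<b_h\le1-\phi_k,\qquad u_h\le\phi_k,\qquad u_h\le 1-b_h\le(1+c)u_h,\label{bounds}\\
j(h)-j(g)=c\int(h-g)\,u_hw_g,\label{exact}\\
\|u_h-u_g\|_{C^1}+\|w_h-w_g\|_{C^1}\le Cc\,\|h-g\|_1,\label{lip}\\
\Big|j(h)-j(g)-c\int(h-g)\sigma_g\Big|\le Cc^2\|h-g\|_1^2 .\label{rem}
\end{gather}
Here $C$ depends only on $k$, $q$ and an upper bound for $c$.
\end{lemma}
\begin{proof}
Positivity and (\ref{bounds}) follow from the comparison principle, since $A_h(1-b_h)=1+ch$. For (\ref{exact}), use $A_g(1-w_g)=cg+q$ and $A_gu_h=1-c(h-g)u_h$, and integrate by parts:
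$$
j(h)=c\int(h-g)u_h+\int(1-w_g)A_gu_h=c\int(h-g)u_hw_g+\int(1-w_g).
$$
Taking $h=g$ identifies the last term as $j(g)$.

Next, $v=u_h-u_g$ satisfies
\begin{equation}\label{veq}
A_gv=-c(h-g)u_h,\qquad v(\pm1)=0 .
\end{equation}
The Green function of $A_g$ lies between $0$ and $G_k$, so $\|v\|_\infty\le Cc\|h-g\|_1$. The equation gives the same bound for $\|v''\|_1$, and hence for $\|v'\|_\infty$. The difference $w_h-w_g$ is treated in the same way. This proves (\ref{lip}), and (\ref{rem}) follows from (\ref{exact}) and (\ref{lip}).
\end{proof}

By (\ref{rem}), the gradient of $J$ at $h$ is the \emph{switching function}
$$
\Sigma_h=\sum_i\theta_ic_i\,\sigma_{i,h}.
$$
It is of class $C^1$ and vanishes at $\pm1$. Differentiating along segments of controls gives the maximum principle: an optimal control $h$ satisfies
\begin{equation}\label{pmp}
h=1\ \text{ a.e.\ on }\{\Sigma_h>0\},\qquad h=0\ \text{ a.e.\ on }\{\Sigma_h<0\}.
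\end{equation}
Two conclusions of \cite{DL} carry over to all stocks.

\begin{theorem}\label{survive}
Every optimal control equals $1$ near $x=\pm1$. If $q_i\le1$ for all $i$, then $h\equiv1$ is the only optimal control.
\end{theorem}
\begin{proof}
Since $w_{i,h}(\pm1)=1$, the function $\Sigma_h$ is positive at interior points near $\pm1$. If $q_i\le1$, then $w_{i,g}>0$, and (\ref{exact}) with $g\equiv1$ shows that class $i$ strictly prefers $g$ to any other control.
\end{proof}

\section{Solving the control problem}

\subsection{The case of two classes.}
Consider a mobile and a nearly sedentary class, with the same $c$ and $q$:
$$
J=j_{k,c,q}+\theta\,j_{1/\varepsilon,c,q}.
$$
It will turn out that the sedentary class has two effects. It charges a price $\kappa$ for fishing effort, and it charges an amount of order $\varepsilon$ for each switch between fishing and protection, while penalizing intermediate harvesting rates. For a suitable price, the mobile class is best harvested at an intermediate rate, which a network can only imitate. The next lemma measures how well it can do so.

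\begin{lemma}\label{priced}
Let $c>0$ and $q>1$. There is $k>0$ with $\phi_k(0)<1/(2q)$, so that $s=s_{k,q}$ attains its maximum only at $0$, for which the following holds. Let $\eta>0$, let $\kappa<s(0)$ be close enough to $s(0)$, and put
$$
\Psi(h)=j_{k,c,q}(h)-c\kappa\int h .
$$
Then there is a constant $C$ such that:
\begin{enumerate}
\item[(a)] $\max\Psi>\Psi(0)$, and $\Psi(h)\ge\Psi(0)$ implies $\|h\|_1\le\eta$;
\item[(b)] $\max\Psi-\Psi(h_K)\ge C^{-1}N^{-2}$ for every network $K$ with $N$ reserves;
\item[(c)] for every $N\ge1$, some $\{0,1\}$-valued control $h$ with at most $2N$ jumps has $\max\Psi-\Psi(h)\le CN^{-2}$.
\end{enumerate}
\end{lemma}
The proof is given in Appendix A.

\begin{theorem}\label{two}
For every $c>0$ and $q>1$ there are positive constants $k,\theta,\varepsilon_0,C$ with the following property. If $0<\varepsilon<\varepsilon_0$, then every maximizer of $J=j_{k,c,q}+\theta j_{1/\varepsilon,c,q}$ is the control of a network, whose number $N$ of reserves satisfies
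$$
C^{-1}\varepsilon^{-1/3}\le N\le C\varepsilon^{-1/3}.
$$
Moreover, every network $K$ with $N$ reserves satisfies
\begin{equation}\label{loss}
\max J-J(h_K)\ge C^{-1}N^{-2}-C\varepsilon^{2/3}.
\end{equation}
\end{theorem}
\begin{proof}
Take $k$ from Lemma \ref{priced}. Plain letters refer to the mobile class, and tildes to the sedentary class. A small $\eta\in(0,1/2)$, depending only on $c$ and $q$, is specified in Step 3. Given $\eta$, take $\kappa\ge s(0)/2$ as in Lemma \ref{priced}, and set $\theta=\kappa(1+c)/(q-1)$. By (\ref{lip}), for $\eta$ small and $\kappa$ close to $s(0)$,
\begin{equation}\label{sigmabound}
0<\sigma_h\le(1+c/2)\kappa\ \text{ in }(-1,1)\qquad\text{whenever }\|h\|_1\le\eta .
\end{equation}
Below, $C$ denotes constants that do not depend on $\varepsilon\le1$ or on the control.

\emph{Step 1: rewriting $J$.} Define
$$
W(h)=\int\left[\frac{c^2h(1-h)}{(1+c)(1+ch)}+\varepsilon^2(\tilde u')^2+(1+ch)\Big(\tilde u-\frac1{1+ch}\Big)^2\right]\ge0 .
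$$
Testing the equation of $\tilde u$ with $\tilde u$ shows that the last two terms integrate to $\int(1+ch)^{-1}-\int\tilde u$. The first term equals $1-\frac{ch}{1+c}-\frac1{1+ch}$. Hence $\int\tilde u=2-\frac c{1+c}\int h-W(h)$. Testing the same equation with $1-\tilde b$ gives $\int(1+ch)\tilde u=2-\int\tilde b$. Therefore
\begin{equation}\label{split}
J(h)=2q\theta+\Psi(h)-\theta(q-1)W(h)-\theta\int\tilde b,
\end{equation}
where $0\le\int\tilde b\le2\varepsilon$ by (\ref{bounds}).

\emph{Step 2: a competitor.} Take the control $h$ of Lemma \ref{priced}(c), with $N=\lceil\varepsilon^{-1/3}\rceil$. Let $Z$ consist of its jumps and the points $\pm1$. The function $\tilde u$ minimizes the integral of the last two terms of $W$ over $H^1_0$. Comparison with $\min\{1,\dist(x,Z)/\varepsilon\}/(1+ch)$ gives $W(h)\le CN\varepsilon$. Thus
$$
\max J\ge2q\theta+\max\Psi-C\varepsilon^{2/3}.
$$
Together with (\ref{split}) and Lemma \ref{priced}(b), this proves (\ref{loss}).

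From now on let $h$ be optimal. Then
\begin{equation}\label{energy}
\max\Psi-\Psi(h)\le C\varepsilon^{2/3},\qquad W(h)\le C\varepsilon^{2/3}.
\end{equation}
For small $\varepsilon$, Lemma \ref{priced}(a) gives $\|h\|_1\le\eta$.

\emph{Step 3: all switches are transversal.} Write $\Sigma=\sigma+\theta\tilde\sigma$, which is the switching function divided by $c$. The functions $\tilde u$, $\tilde w$, $\varepsilon^2\tilde u''$ and $\varepsilon^2\tilde w''$ are bounded in terms of $c$ and $q$. By interpolation, so are $\varepsilon\tilde u'$ and $\varepsilon\tilde w'$. Put
$$
e=k^{-2}u'w'+(1-u)(w+q-1),\qquad \tilde e=\varepsilon^2\tilde u'\tilde w'+(1-\tilde u)(\tilde w+q-1).
$$
The differential equations give $e'=ch\sigma'$ and $\tilde e'=ch\tilde\sigma'$. By (\ref{pmp}), and because $\Sigma'=0$ a.e.\ on $\{\Sigma=0\}$, the function
\begin{equation}\label{ham}
e+\theta\tilde e-c\max\{\Sigma,0\}
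\end{equation}
is constant. This is the conservation of the Hamiltonian.

The set $\{h<1/2\}$ has measure at least $1$, and $\Sigma\le0$ a.e.\ on it. By (\ref{energy}), it contains a point where $\Sigma\le0$ and the integrand of $W$ is at most $C\varepsilon^{2/3}$. At that point $h$, $1-\tilde u$ and $\varepsilon\tilde u'$ are $O(\varepsilon^{1/3})$, and hence so is $\tilde e$. The oscillation of $e$ is at most $c\|\sigma'\|_\infty\eta$. So the constancy of (\ref{ham}) implies that
\begin{equation}\label{esmall}
|\tilde e|\le C_*\eta+C\varepsilon^{1/3}\qquad\text{at every zero of }\Sigma,
\end{equation}
where $C_*$ depends only on $c$ and $q$.

Consider a zero of $\Sigma$ in $(-1,1)$. There $\theta\tilde u\tilde w=-\sigma<0$, so $\tilde w<0$. By (\ref{bounds}),
$$
1-(c+q)\tilde u\le\tilde w\le1-q\tilde u .
$$
The first inequality gives $\tilde u>1/(c+q)$. The second, with (\ref{sigmabound}), gives
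$$
\tilde u(q\tilde u-1)\le\frac\sigma\theta\le(q-1)\frac{1+c/2}{1+c}.
$$
Hence $\tilde u\le1-\delta_0$, for some $\delta_0>0$ that depends only on $c$ and $q$. Since $\tilde w+q-1=\tilde b+(q-1)(1-\tilde u)$, the second term of $\tilde e$ is at least $(q-1)\delta_0^2$.

Choose $\eta$ so that $C_*\eta\le(q-1)\delta_0^2/4$. For small $\varepsilon$, (\ref{esmall}) then yields
$$
\varepsilon^2\tilde u'\tilde w'\le-(q-1)\delta_0^2/2 .
$$
Thus $\tilde u'$ and $\tilde w'$ have opposite signs, and both have modulus at least $1/(C\varepsilon)$. As $\tilde w<0$, the two terms of $\tilde\sigma'=\tilde u'\tilde w+\tilde u\tilde w'$ have the same sign. Since $\sigma'$ is bounded, $|\Sigma'|\ge1/(C\varepsilon)$ at this zero when $\varepsilon$ is small.

\emph{Step 4: counting.} The zeros of $\Sigma$ in $(-1,1)$ are simple, $\Sigma$ is positive near the ends, and $h\not\equiv1$. So $h=h_K$ for a network $K$, say with $N$ reserves. The lower bound on $N$ follows from (\ref{loss}).

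For the upper bound, note that $|\Sigma''|$ and $|\tilde u''|$ are at most $C\varepsilon^{-2}$. By Step 3, the $2N$ switches are therefore at least $\varepsilon/C$ apart, and they lie in disjoint intervals of length $\varepsilon/C$ on which $\varepsilon|\tilde u'|\ge1/C$. Hence $W(h)\ge N\varepsilon/C$, and (\ref{energy}) gives $N\le C\varepsilon^{-1/3}$.
\end{proof}

\subsection{The case of weak fishing.}
In Theorem \ref{two}, $c$ is fixed before $\varepsilon$ tends to zero. If the limits are taken in the other order, the number of classes controls the number of reserves.

\begin{theorem}\label{count}
Fix $k_i,q_i,\theta_i$ for $i=1,\dots,n$, and let all $c_i$ equal $c$. Assume that the zeros of $S=\sum_i\theta_is_{k_i,q_i}$ in $(-1,1)$ are simple. Then for all small $c$, every optimal control is either $1$ or the control of a network with at most $2n-1$ reserves. For every $n$ and $q>1$, this bound is attained by a stock with all $q_i=q$.
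\end{theorem}
\begin{proof}
The function $S$ has simple zeros at $\pm1$, and is positive at nearby interior points. It is a combination of the exponentials $1$, $e^{\pm k_ix}$, $e^{\pm2k_ix}$, of which there are at most $4n+1$. By Rolle's theorem it has at most $4n$ real zeros, counted with multiplicity, and so at most $4n-2$ in $(-1,1)$. By (\ref{lip}), $\Sigma_h/c\to S$ in $C^1$ as $c\to0$, uniformly in $h$. For small $c$, then, $\Sigma_h$ has as many interior zeros as $S$, all simple. The bound follows from (\ref{pmp}).

For sharpness it suffices to find $S$ with $4n-2$ sign changes in $(-1,1)$, since its zeros are then simple. Note that $|s_{k,q}|\le q$, and that $s_{k,q}\to1-q<0$ pointwise in $(-1,1)$ as $k\to\infty$. This settles $n=1$.

Given $S$ for $n$ classes, pick $4n-1$ interior points at which its sign alternates. The outermost signs are positive. Take $\theta>0$ with $\theta q<|S|$ at all these points. Then take $y<1$, larger than their moduli, with $S(y)<\theta(q-1)$. For large $k$, the function $S+\theta s_{k,q}$ keeps the old signs, is negative at $\pm y$, and is positive near the ends. It therefore has four more sign changes.
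\end{proof}

The next aim is to prescribe the positions of the reserves. Fix $q>1$, and let $\mathcal C$ be the cone of finite nonnegative combinations of the functions $s_{k,q}$, $k>0$. Let $\mathcal E$ be the space of even functions in $C^1[-1,1]$ that vanish at $\pm1$. Recruitment rates cannot be negative, but a duplication formula shows that this hardly restricts $\mathcal C$.

\begin{lemma}\label{cone}
For every $S\in\mathcal E$ and $\delta>0$ there is $T\in\mathcal C$ such that
$$
-\delta(1-|x|)\le T-S\le\delta\ \text{ on }[-1,1],\qquad |T'-S'|\le\delta\ \text{ for }|x|\le1-\delta .
$$
\end{lemma}
\begin{proof}
The functions $S$ that can be approximated in this way for every $\delta$ form a convex cone, which is closed in $\mathcal E$. The span of the $\phi_k$ is dense in $\mathcal E$, because the uniformly closed span of the functions $\sinh kx$ contains all odd polynomials. So it suffices to treat $S=\pm\phi_k$.

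Put $\gamma_k=\cosh 2k/(2\cosh^2k)\in(\frac12,1)$. Then $\phi_k^2=2\phi_k-\gamma_k\phi_{2k}$, and so
$$
\frac{s_{k,q}}{2q-1}=\beta\gamma_k\phi_{2k}-\phi_k,\qquad \beta:=\frac q{2q-1}\in\big(\tfrac12,1\big).
$$
A telescoping sum over $k,2k,\dots,2^{p-1}k$ shows that
\begin{equation}\label{tele}
\omega\,\phi_{2^pk}-\phi_k\in\mathcal C\qquad\text{for some }\omega\in[(\beta/2)^p,\beta^p].
\end{equation}
The term $\omega\phi_{2^pk}$ lies in $[0,\beta^p]$, and its derivative tends to zero locally uniformly in $(-1,1)$ as $p\to\infty$. This treats $-\phi_k$.

Now apply (\ref{tele}) with $2^{-p}k$ in place of $k$, and divide by $\omega$. This gives $\phi_k-\omega^{-1}\phi_{2^{-p}k}\in\mathcal C$. Since $|\phi_t'|\le t^2$ for all $t>0$, the derivative of the last term is at most $k^2(2\beta)^{-p}$ in modulus. This tends to zero, which treats $+\phi_k$.
\end{proof}

For a network $K$ with $N$ reserves, put $M=2N+2$ and $d_K(x)=\dist(x,\partial K\cup\{\pm1\})$. If $f\ge0$ is nondecreasing and $m=\|h-h_K\|_1$, then
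\begin{equation}\label{bathtub}
\int f(d_K)\,|h-h_K|\ge\frac m2\,f\Big(\frac m{4M}\Big),
\end{equation}
because the set $\{d_K<m/(4M)\}$ has measure at most $m/2$.

\begin{lemma}\label{realize}
Let $K$ be a symmetric or generic network, and let $q>1$, $S\in\mathcal E$ and $\delta>0$. For every small enough $c$, there is a stock with all $c_i=c$ and all $q_i=q$ such that
\begin{enumerate}
\item[(a)] $|\Sigma_h-S|\le\delta$ for all controls $h$;
\item[(b)] $(2h_K-1)(\Sigma_{h_K}-S)\ge-\delta\,d_K$;
\item[(c)] $|J(h)-J(h_K)-\int\Sigma_{h_K}(h-h_K)|\le\|h-h_K\|_1^2$ for all controls $h$.
\end{enumerate}
\end{lemma}
\begin{proof}
To $T=\sum\alpha_is_{k_i,q}\in\mathcal C$ associate the stock with weights $\theta_i=\alpha_i/c$. As $c\to0$, its switching function tends to $T$ in $C^1$, uniformly in $h$, by (\ref{lip}). Its remainder in (c) is $O(c)\|h-h_K\|_1^2$, by (\ref{rem}).

Let $Z=\partial K$ if $K$ is generic, and $Z=\partial K\cap(0,1)$ if $K$ is symmetric. The points of $Z$ have distinct moduli. By Lemma \ref{cone}, the restrictions of the elements of $\mathcal C$ to $Z$ form a dense convex subset of $\mathbb R^Z$, hence all of $\mathbb R^Z$. Fix elements $T_z^\pm\in\mathcal C$, $z\in Z$, that restrict to plus and minus the coordinate vectors.

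For small $c$, the switching functions at $h_K$ of the stocks of the $T_z^\pm$ restrict to vectors within $\ell^1$-distance $1/2$ of these. By successive approximation, every $y\in\mathbb R^Z$ is a nonnegative combination of the perturbed vectors, with coefficients summing to at most $2|y|_1$.

Take $T$ from Lemma \ref{cone} with a small accuracy $\delta'$. For small $c$, the switching function of its stock at $h_K$ differs from $S$ by $O(\delta')$ on $Z$. Remove this difference exactly, by adding the stocks of the $T_z^\pm$ with nonnegative factors of size $O(\delta')$. The resulting stock has $\Sigma_{h_K}=S$ on all of $\partial K$; in the symmetric case this uses that both functions are even. Also $\Sigma_h-T$ vanishes at $\pm1$ and is $O(\delta')$ in $C^1$, uniformly in $h$. So (a) and (c) hold if $\delta'$, and then $c$, are small.

To check (b) at $x$, suppose first that $d_K(x)$ is attained at a point of $\partial K$. Such $x$ form a compact subset of $(-1,1)$, so one can integrate the bound $|\Sigma_{h_K}'-S'|=O(\delta')$ from that point to $x$. Otherwise $h_K(x)=1$ and $d_K(x)=1-|x|$, and (b) follows from the lower bound on $T-S$ in Lemma \ref{cone}.
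\end{proof}

\begin{theorem}\label{symmetric}
Let $K$ be a symmetric network and let $q>1$. For every small enough $c>0$ there is a stock, with all $c_i=c$ and all $q_i=q$, whose only optimal control is $h_K$.
\end{theorem}
\begin{proof}
A large multiple $S$ of $(1-x^2)\prod_{z\in\partial K}(x-z)$ belongs to $\mathcal E$ and satisfies $(2h_K-1)S\ge(8M+2)d_K$. Apply Lemma \ref{realize} with $\delta=1$. By (\ref{bathtub}), with $m=\|h-h_K\|_1$,
\[
J(h)-J(h_K)\le-(8M+1)\int d_K|h-h_K|+m^2\le-\frac{m^2}{8M}.\qedhere
\]
\end{proof}

\subsection{The case of unrestricted classes.}
The functions $s_{k,q}$ are even, so the first order in $c$ cannot select an asymmetric network. The second order can. From
$$
u_h=\phi_k-c\int G_k(\cdot,y)\,h(y)u_h(y)\,dy,\qquad w_h=1-q\phi_k-c\int G_k(\cdot,y)\,h(y)w_h(y)\,dy,
$$
one obtains $\sigma_h=s_{k,q}+2c\int E_{k,q}(\cdot,y)h(y)\,dy+O(c^2)$, uniformly in $x$ and $h$, where
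$$
E_{k,q}(x,y)=G_k(x,y)\Big(q\,\phi_k(x)\phi_k(y)-\frac{\phi_k(x)+\phi_k(y)}2\Big).
$$
Since $c\sigma_h$ is the gradient of $j_{k,c,q}$, it follows that
\begin{equation}\label{second}
j_{k,c,q}(h)=j_{k,c,q}(0)+c\int s_{k,q}h+c^2\iint E_{k,q}(x,y)h(x)h(y)\,dx\,dy+r_c(h).
\end{equation}
The remainder $r_c$ is reflection invariant, and its Lipschitz constant in $L^1$ is $O(c^3)$.

At short range the kernels $E_{k,2}$ reward similar values of $h$, and the kernels $E_{k,0}$ reward different values. Together they are rich enough to single out a generic network. Put
$$
\Delta(h)=\min\{\|h-h_K\|_1,\ \|h-h_{-K}\|_1\}.
$$
A function is called piecewise continuous if it has finitely many discontinuities and finite one-sided limits everywhere.

\begin{lemma}\label{sharp}
Let $K$ be a generic network. There are a stock with all $q_i\in\{0,2\}$, whose functional is denoted by $F$, and an even piecewise continuous function $S$, such that $\Phi(h)=F(h)+\int Sh$ satisfies
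\begin{equation}\label{sharpineq}
\Phi(h)\le\Phi(h_K)-\Delta(h)\qquad\text{for all controls }h .
\end{equation}
\end{lemma}
The proof is given in Appendix B. The main result is obtained by replacing the artificial term $\int Sh$ with further classes of fish.

\begin{theorem}\label{generic}
For every generic network $K$ there is a stock, with all $q_i\in\{0,2\}$, whose optimal controls are exactly $h_K$ and $h_{-K}$.
\end{theorem}
\begin{proof}
Take $F$ and $S$ from Lemma \ref{sharp}, and let $\Sigma$ be the switching function of $F$ at $h_K$. By (\ref{rem}) there is $C_0\ge1$ such that the first-order remainder of $F$ at $h_K$ is at most $(C_0-1)\|h-h_K\|_1^2$. Put
$$
\Lambda=17MC_0,\qquad m_0=\frac1{16C_0},\qquad\delta=\frac{m_0}4 .
$$
Differentiating (\ref{sharpineq}) along segments that start at $h_K$ gives
\begin{equation}\label{margin}
(2h_K-1)(\Sigma+S)\ge1\quad\text{a.e.}
\end{equation}

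The first task is to find $S_1\in\mathcal E$ with
\begin{equation}\label{smooth}
\|S_1-S\|_1\le\delta,\qquad(2h_K-1)(\Sigma+S_1)\ge\min\{1/4,\Lambda d_K\}.
\end{equation}
Away from $\pm1$ and from the jumps of $S$, any good enough even uniform approximation will do. Each mirror pair of jumps is replaced by a mirror pair of monotone $C^1$ transitions between the one-sided limits, on very short intervals. Three kinds of points have to be checked.
\begin{itemize}
\item At a jump outside $\partial K$, both limits satisfy (\ref{margin}) with the same sign, and so do all values between them. Any short transition is acceptable.
\item At $z\in\partial K$, (\ref{margin}) shows that $S$ jumps, and that $-\Sigma(z)$ lies between the two limits, at distance at least $1$ from each. Let the transition take the value $-\Sigma(z)$ at $z$, with slope of modulus at least $\Lambda+\|\Sigma'\|_\infty$ while it is within $1/2$ of that value. This causes no conflict at $-z$, because $-z\notin\partial K$ by (\ref{gen}).
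\item At $\pm1$, the function $\Sigma$ vanishes and the limit of $S$ is at least $1$. Use an equally steep transition to the value $0$.
\end{itemize}
If the intervals are short enough, (\ref{smooth}) holds.

Apply Lemma \ref{realize} to $S_1$, with $q=2$ and this $\delta$. Let $J$ be the sum of $F$ and the functional of the stock so obtained. Since $\delta d_K\le\frac12\min\{1/4,\Lambda d_K\}$, the switching function of $J$ satisfies
$$
(2h_K-1)\Sigma_{h_K}\ge\tfrac12\min\{1/4,\Lambda d_K\}.
$$
With $m=\|h-h_K\|_1$, (\ref{bathtub}) gives
$$
J(h)-J(h_K)\le-\frac m{16}\min\Big\{1,\frac{\Lambda m}M\Big\}+C_0m^2 .
$$
This is negative for $0<m<m_0$. By reflection, $J(h)<J(h_K)=J(h_{-K})$ whenever $0<\Delta(h)<m_0$. If $\Delta(h)\ge m_0$, then Lemma \ref{realize}(a), (\ref{smooth}) and (\ref{sharpineq}) give
\[
J(h)-J(h_K)\le\Phi(h)-\Phi(h_K)+3\delta\le-m_0+3\delta<0.\qedhere
\]
\end{proof}

\section{Discussion}
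The question was how far the single-reserve theorem of \cite{DL} extends to a stock made of several classes. Table \ref{summary} states the answers in the original parameters, using (\ref{scale}). In the three rows with common $\mu$ and $Q$, the classes differ only in $D_i$ and $R_i$.

\begin{table}[ht]
\centering
\begin{tabular}{|p{0.53\textwidth}|p{0.38\textwidth}|}
\hline
{\bf Stock} & {\bf Optimal policy}\\ \hline
One class \cite{DL} & no reserve, or one central reserve\\ \hline
Any stock with $Q_i\le\mu_i$ for all $i$ & no reserve\\ \hline
Two classes, common $Q>\mu$, any $L$ and $\bar H$, suitable $D_1$ and $R_2/R_1$, and $D_2\to0$ & on the order of $(D_1/D_2)^{1/6}$ reserves\\ \hline
$n$ fixed classes, common $Q>\mu$, nondegenerate as in Theorem \ref{count}, and $\bar H\to0$ & at most $2n-1$ reserves, which is sharp\\ \hline
Suitable classes, common $Q>\mu$, and $\bar H/\mu$ small depending on the network and on $Q/\mu$ & any prescribed symmetric network\\ \hline
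Suitable classes with $Q_i\in\{0,2\mu_i\}$, any $L$ and $\bar H$ & any prescribed generic network, and its mirror image\\ \hline
\end{tabular}
\caption{Optimal policies for mixed stocks}
\label{summary}
\end{table}

Two constraints hold for every stock: fishing takes place near both ends of the coast, and the mirror image of an optimal policy is optimal. Theorem \ref{generic} shows that, outside a set of measure zero, nothing else constrains a finite optimal network. In particular, the simple answer in \cite{DL} is not a consequence of linear dynamics alone. It also depends on there being only one kind of fish.

The loss from insisting on a single reserve need not vanish in the limit. For the stocks of Theorem \ref{two}, inequality (\ref{loss}) bounds it below by a positive constant that does not depend on $D_2$, once $D_2$ is small. Since the $R_i$ can absorb probabilities, the same is true for a single species whose diffusion constant is known only to be $D_1$ or $D_2$, with suitable probabilities.

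The stocks in Theorems \ref{symmetric} and \ref{generic} are designed for the given network. They are lightly fished, their recruitment rates are tuned, and no bound on their number of classes has been proved. They limit what a general theorem can say, and are not meant to describe a particular fishery. It remains open whether condition (\ref{gen}) can be dropped for asymmetric networks, and how many classes a given network requires.

\appendix
\renewcommand\thesection{Appendix \Alph{section}}

\section{Proof of Lemma \ref{priced}}
The equations for $u_h$ and $w_h$ show that, where $\sigma_h\neq0$,
\begin{equation}\label{sigmapp}
k^{-2}\sigma_h''=2c\,\sigma_h\,(h-\Gamma_h),\qquad
\Gamma_h:=\frac{w_h-(q-1)u_h-2\sigma_h-2k^{-2}u_h'w_h'}{2c\,\sigma_h}.
\end{equation}
With $p=\phi_k(0)=1-1/\cosh k$, one finds
$$
\Gamma_0(0)=\frac{(1-p)(1-2qp)}{2cp(1-qp)}.
$$
This tends to $\infty$ as $p\to0$ and vanishes at $p=1/(2q)$. Choose $k$ so that $p<1/(2q)$ and $\Gamma_0(0)=1/2$. Then $w_0>1/2$, and $s=\phi_k-q\phi_k^2$ attains its maximum only at $0$.

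By (\ref{lip}), if $a>0$ is small, then all controls $g,h$ supported in $[-a,a]$ satisfy
$$
u_h\ge p/2,\qquad w_h\ge1/4,\qquad 1/4<\Gamma_h<3/4,\qquad|(w_g/u_h)'|\le C_1\qquad\text{on }[-a,a],
$$
with $C_1$ independent of $a$. Fix such an $a$ with $C_1\sqrt{2a}\le1/8$.

\subsection*{Proof of (a)}
The gradient of $\Psi$ at $h$ is $c(\sigma_h-\kappa)$. At $h=0$ it is positive near $x=0$, so $\max\Psi>\Psi(0)$. The maximum exists by the proof of Theorem \ref{existence}. By (\ref{exact}) and (\ref{bounds}),
$$
\Psi(h)-\Psi(0)=c\int h(u_hw_0-\kappa)\le c\int h(s-\kappa).
$$
So $\Psi(h)\ge\Psi(0)$ implies $\int h\,(s(0)-s)\le2(s(0)-\kappa)$. This forces $\|h\|_1\to0$ as $\kappa\to s(0)$, uniformly over such $h$, and (a) follows. In view of (\ref{lip}), $\kappa$ can also be taken so close to $s(0)$ that
\begin{equation}\label{outside}
\Psi(h)\ge\Psi(0)\ \text{ and }\ 0\le f\le h\quad\Longrightarrow\quad\sigma_f<\kappa\ \text{ for }|x|\ge a .
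\end{equation}

\subsection*{The structure of a maximizer}
Let $g$ maximize $\Psi$. Then $g=1$ a.e.\ where $\sigma_g>\kappa$, and $g=0$ a.e.\ where $\sigma_g<\kappa$. By (\ref{outside}), the set $\{\sigma_g\ge\kappa\}$ lies in $(-a,a)$.

On a component of $\{\sigma_g>\kappa\}$, the function $\sigma_g$ would be convex by (\ref{sigmapp}), which is impossible. On a gap between two points of $I:=\{\sigma_g=\kappa\}$ it would be concave and below $\kappa$, which is also impossible. Since $g\ne0$, the set $I$ is an interval of positive length. By (\ref{sigmapp}),
$$
1/4<g<3/4\ \text{ a.e.\ on }I,\qquad g=0\ \text{ a.e.\ outside }I .
$$

Let $h$ be supported in $[-a,a]$, and put $v=u_h-u_g$. By (\ref{exact}),
\begin{equation}\label{gap}
\Psi(g)-\Psi(h)=c\int h(\kappa-\sigma_g)-c\int(h-g)\,v\,w_g .
\end{equation}
The first term is nonnegative, and it vanishes if $h$ is supported in $I$. Let $\omega=w_g/u_h$ on $[-a,a]$, extended continuously by constants, so that $\omega\ge1/4$. By (\ref{veq}), the second term, including its sign, equals $\int\omega\,vA_gv$. Integrating by parts and using $\|v\|_\infty\le\|v'\|_2$ gives
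\begin{equation}\label{coercive}
\Psi(g)-\Psi(h)\ge k^{-2}\Big(\frac14\|v'\|_2^2-C_1\int_{-a}^a|vv'|\Big)\ge\frac{\|v'\|_2^2}{8k^2}.
\end{equation}

\subsection*{Proof of (b) and (c)}
If $\Psi(h_K)<\Psi(0)$, then (b) follows from (a). Otherwise let $h$ equal $h_K$ on $[-a,a]$ and $0$ elsewhere. By (\ref{outside}), $\Psi(h)\ge\Psi(h_K)$.

Put $\psi=(2h-1)\dist(x,\partial K\cup\partial I)$ on $I$, and $\psi=0$ elsewhere. This function has Lipschitz constant $1$. The points of $\partial K$ cut $I$ into at most $2N+1$ intervals, and $(h-g)(2h-1)\ge1/4$ on $I$. By the Cauchy--Schwarz inequality and (\ref{veq}),
$$
\frac{|I|^2}{16(2N+1)}\le\int(h-g)\psi=-\frac1c\int\frac\psi{u_h}A_gv\le C\|v'\|_2 .
$$
Together with (\ref{coercive}), this proves (b).

For (c), cut $I$ into $N$ equal parts. In each part, let $h$ be the indicator function of a subinterval whose length is the integral of $g$ over that part. Put $h=0$ outside $I$. The primitive of $h-g$ vanishes outside $I$ and is at most $2/N$ in modulus. Hence
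$$
\Big|\int(h-g)f\Big|\le\frac CN\|f'\|_2\qquad\text{for all }f\in H^1 .
$$
Testing (\ref{veq}) with $v$ and taking $f=u_hv$ gives $\|v'\|_2\le C/N$. Taking $f=vw_g$ in (\ref{gap}) then gives $\Psi(g)-\Psi(h)\le CN^{-2}$. \qed

\section{Proof of Lemma \ref{sharp}}
By (\ref{gen}), the set $Y=\partial K\cup\partial(-K)$ has $4N$ points. Two different pairs of its points are at the same distance only if they are mirror images. For $z\in Y$, let $\nu(z)=\pm1$ be the jump at $z$ of whichever of $h_K$, $h_{-K}$ jumps there. Let $\chi=1$ on $\partial K$ and $\chi=-1$ on $\partial(-K)$. Both $\nu$ and $\chi$ are odd.

Fix $\ell<1$ with $Y\subset(-\ell,\ell)$, and put $I=[-\ell,\ell]$. The points of $Y$ cut $I$ into \emph{cells}. Let $\mathcal U$ be the set of controls equal to $1$ outside $I$. Let $\mathcal X\subset\mathcal U$ be the finite set of controls that are constantly $0$ or $1$ on each cell, and whose jump at each $z\in Y$ is $\nu(z)\xi_z$ with $\xi_z\in\{0,1\}$. It contains $h_K$ and $h_{-K}$. The proof first selects these two controls within $\mathcal X$, and then penalizes the distance to $\mathcal X$. Distances and Lipschitz constants refer to $L^1$.

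A functional is called \emph{even affine} if it has the form $\text{const}+\int Sh$, with $S$ even and piecewise continuous. On $\mathcal X$, the number $\xi_z$ is a difference of two cell averages, and reflection exchanges $\xi_z$ and $\xi_{-z}$. So $\xi_z+\xi_{-z}$ is the restriction of an even affine functional.

Let $\mathcal K$ be the cone of finite nonnegative combinations of the kernels $E_{k,0}$ and $E_{k,2}$, $k>0$. Its elements satisfy $E(x,y)=E(y,x)=E(-x,-y)$. For $q\in\{0,2\}$ and $k\to\infty$,
\begin{equation}\label{asym}
E_{k,q}(x,y)=(q-1)\,\frac k2\,e^{-k|x-y|}\big(1+O(e^{-k(1-\ell)})\big)\qquad\text{uniformly on }I\times I .
\end{equation}
For a kernel $E$ with these symmetries, define
$$
P_E(h)=\iint_{I\times I}E(x,y)\,h(x)(1-h(y))=\iint_{-\ell<x<y<\ell}E(x,y)\big(h(x)+h(y)-2h(x)h(y)\big).
$$
For $E\in\mathcal K$, the functionals $\iint E(x,y)h(x)h(y)$ and $-P_E(h)$ differ on $\mathcal U$ by an even affine functional.

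\subsection*{Selecting $K$ within $\mathcal X$}
For $h\in\mathcal X$ and $x<y$ in $I$,
$$
h(x)+h(y)-2h(x)h(y)=(h(y)-h(x))^2=\Big(\sum_{x<z<y}\nu(z)\xi_z\Big)^2\quad\text{a.e.}
$$
Put $\hat E(z,z')=\int_{-\ell}^z\int_{z'}^\ell E(x,y)\,dy\,dx$ for $z\le z'$. Then $\hat E(z,z')=\hat E(-z',-z)$, and
\begin{equation}\label{spin}
P_E(h)=\sum_z\hat E(z,z)\,\xi_z+2\sum_{z<z'}\nu(z)\nu(z')\hat E(z,z')\,\xi_z\xi_{z'} .
\end{equation}
The first sum is the restriction of an even affine functional.

Regard $(\hat E(z,z'))_{z<z'}$ as a vector indexed by the pairs modulo reflection. As $E$ ranges over $\mathcal K$, these vectors fill the whole space. Indeed, they form a convex cone, so otherwise some nonzero linear form would be nonnegative on all of them. By (\ref{asym}),
$$
\hat E_{k,q}(z,z')=\frac{q-1}{2k}\,e^{-k(z'-z)}(1+o(1)).
$$
The distances $z'-z$ are distinct for distinct indices. For large $k$, the form is therefore dominated by the index of smallest distance among those with a nonzero coefficient. It then takes opposite signs for $q=0$ and $q=2$, a contradiction.

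Choose $E\in\mathcal K$ with $\hat E(z,z')=-\nu(z)\nu(z')\chi(z)\chi(z')$ for all $z<z'$. By (\ref{spin}), adding a suitable even affine functional to $-P_E$ gives a functional $\Phi_1$ with
$$
\Phi_1(h)=\Big(\sum_{z\in Y}\chi(z)\xi_z\Big)^2\qquad\text{for }h\in\mathcal X .
$$
On $\mathcal X$ this is an integer, and it attains its maximum $(2N)^2$ only at $h_K$ and $h_{-K}$. Let $\lambda$ be a Lipschitz constant of $\Phi_1$. Since $\Delta\le2$, comparison with a nearest element of $\mathcal X$ gives
\begin{equation}\label{select}
\Phi_1(h)\le\Phi_1(h_K)-\tfrac12\Delta(h)+(\lambda+1)\dist(h,\mathcal X)\qquad\text{for }h\in\mathcal U .
\end{equation}

\subsection*{Penalizing the distance to $\mathcal X$}
Fix $r>0$ smaller than $1-\ell$ and than the length of every cell. For $k>4/r$, let $\rho(x,y)=\frac k2e^{-k|x-y|}$ if $|x-y|<r$, and $\rho(x,y)=0$ otherwise. Define
$$
V(h)=P_\rho(h)-\sum_{z\in Y}\nu(z)\iint_{x<z<y}\rho(x,y)\,(h(y)-h(x)).
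$$
The sum is even affine. A pair $x<y$ with $\rho>0$ straddles at most one point $z\in Y$. If it does, its total integrand in $V$ is $2\rho\,h(x)(1-h(y))$ when $\nu(z)=1$, and $2\rho\,h(y)(1-h(x))$ when $\nu(z)=-1$. So all contributions to $V$ are nonnegative, and $V=0$ on $\mathcal X$. It will now be shown that
\begin{equation}\label{force}
\dist(h,\mathcal X)\le16e^4k\,V(h)\qquad\text{for }h\in\mathcal U .
\end{equation}

Cut each cell into equal pieces of length between $1/k$ and $2/k$. Number all pieces from left to right, and let $\alpha_i$ be the average of $h$ on piece $i$. Write $i\to j$ if $|i-j|\le1$ and the two pieces either lie in the same cell, or meet at a point $z\in Y$ with $j-i=\nu(z)$. On such pairs of pieces $\rho\ge ke^{-4}/2$, so
$$
\sum_{i\to j}\alpha_i(1-\alpha_j)\le\tau:=2e^4k\,V(h).
$$
For numbers in $[0,1]$ one has $\alpha(1-\alpha'')\le\alpha(1-\alpha')+\alpha'(1-\alpha'')$. Hence $\alpha_i(1-\alpha_j)\le\tau$ whenever a chain of arrows leads from $i$ to $j$. Let $\bar h_B$ denote the average of $h$ on a cell $B$. Averaging over pieces gives
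$$
\bar h_B(1-\bar h_{B'})\le\tau
$$
if $B'=B$, and also if $B'$ is reached from $B$ by crossing one point $z$ in the direction $\nu(z)$.

Round each cell average to a nearest element of $\{0,1\}$, and call the resulting control $h'\in\mathcal U$. The case $B'=B$ gives $\|h-h'\|_1\le4\tau$. If $\tau<1/4$, the other case excludes jumps in the wrong direction, so $h'\in\mathcal X$. If $\tau\ge1/4$, then $\dist(h,\mathcal X)\le2\le8\tau$. This proves (\ref{force}).

\subsection*{Construction of the stock}
Put $t=16e^4(\lambda+1)k$. By (\ref{select}) and (\ref{force}), the functional $\Phi=\Phi_1-tV$ satisfies
\begin{equation}\label{gamma}
\Phi(h)\le\Phi(h_K)-\gamma\,\Delta(h)
\end{equation}
on $\mathcal U$, with $\gamma=1/2$. Adding a reflection invariant functional lowers $\gamma$ by at most its Lipschitz constant. Three modifications of $\Phi$ complete the proof.

First, replace $P_\rho$ by $P_{E_{k,2}}$. By (\ref{asym}), the change in $\Phi$ has Lipschitz constant $O(k^2e^{-kr})$. Fix $k$ so large that (\ref{gamma}) still holds with $\gamma=1/4$. On $\mathcal U$, the new $\Phi$ is the sum of an even affine functional and
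$$
\iint E^*(x,y)h(x)h(y),\qquad E^*=E+tE_{k,2}\in\mathcal K .
$$
This expression defines a Lipschitz functional on all controls.

Second, subtract $\Lambda'\int_{|x|>\ell}(1-h)$, where $\Lambda'$ exceeds the Lipschitz constant of this functional by $1/4$. Comparing $h$ with the control that equals $h$ on $I$ and $1$ elsewhere shows that (\ref{gamma}) now holds for all controls, with $\gamma=1/4$.

Third, write $E^*=\sum a_iE_{k_i,q_i}$ with $a_i>0$ and $q_i\in\{0,2\}$, and let $F=\sum a_ic^{-2}j_{k_i,c,q_i}$. By (\ref{second}), $F$ is the sum of the quadratic form of $E^*$, an even affine functional, and a reflection invariant functional with Lipschitz constant $O(c)$. For small $c$, therefore, $F$ plus a suitable even affine functional satisfies (\ref{gamma}) with $\gamma=1/8$. Multiplying by $8$ and dropping the constant gives (\ref{sharpineq}). \qed

\end{document}
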